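# A short proof of asymptotic normality for varying coefficient regression with linear process errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Bandyopadhyay and Maity (2018) established asymptotic normality of local polynomial estimators in a varying coefficient model whose errors form a linear process. This article gives a short, self-contained proof of that conclusion for every polynomial order, under short-range, boundary and long-range dependence. The proof uses neither a martingale limit theorem nor a truncation of the linear process. It assumes local moment, continuity and weak dependence conditions on the design, uniformly integrable squared innovations, and two growth conditions on the weights. These conditions are stated in full, but have been compared only in part with the list in the original online supplement. Two corrections to the printed statement are also given.

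**Keywords** Characteristic function · Linear process · Local polynomial estimation · Spatial dependence · Varying coefficient model

## 1 Introduction

A varying coefficient model is a linear regression whose coefficients are smooth functions of a further covariate. Local polynomial fitting (Fan and Gijbels 1996) is a standard way to estimate these functions; Fan and Zhang (2008) survey the subject. With spatial data the errors are correlated, and the correlation can change both the variance of the estimator and its rate of convergence.

Robinson (2011) treated this problem for kernel regression. He modeled the errors by a triangular array of linear processes, and measured dependence in the design by comparing joint densities with products of marginals. Peng (2016) applied the technique to a varying coefficient model. Bandyopadhyay and Maity (2018), cited below as BM, considered local polynomial estimators of arbitrary order. Their main result, Theorem 2, is a central limit theorem. Its proof follows Robinson: the linear process is cut off after finitely many innovations, a conditional covariance is analyzed in supplementary lemmas, and a martingale central limit theorem is applied.

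In this article we keep their decomposition of the estimator and their plan of showing that the conditional variance converges. The rest is shortened in three ways.

1. Given the design, the characteristic function of the stochastic term is an infinite product. One inequality compares it with a Gaussian characteristic function, replacing both the cutoff and the martingale theorem.
2. A single moment bound, (9) below, controls the terms with repeated indices and the largest weight.
3. The numerator of the bias is bounded pathwise by means of the trace of the design matrix, so it needs no moment calculation.

The tools are classical. Normal limits for sums with small nonrandom weights appear in Eicker (1963) and, for linear processes, in Peligrad and Utev (1997) and Abadir et al. (2014). Csörgő et al. (2013) and Hu and Dong (2025) handle random weights by conditioning. Our Lemma 1 is a version of Theorem 2.1 of the latter paper for infinite sums of nonidentically distributed variables, proved by the usual characteristic function argument.

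One limitation should be stated at the outset. BM place most of their hypotheses in an online supplement, of which only the beginning was available to us. That part contains the kernel, smoothness and bandwidth conditions, and the boundedness of joint densities of order at most four. We formulated the remaining conditions ourselves, in terms of BM's quantities and on the pattern of Robinson (2011). We prove the whole conclusion of BM's Theorem 2, corrected as in Remark 1, under the conditions of Sect. 3. We have not verified that BM's list implies these conditions.

Section 2 describes the model and the estimator, and Sect. 3 states the results. Section 4 illustrates the conditions and is not needed for the proofs, which are in Sect. 5.

## 2 Nonparametric varying coefficient model

### 2.1 Model specification

For $1\le i\le n$, let $X_i\in\mathbb R^L$, $Z_i\in\mathbb R$ and

$$
Y_i=X_i'\theta(Z_i)+\sigma_i(X_i,Z_i)e_i,\qquad e_i=\sum_{j\in\mathbb Z}\alpha_{ij}\epsilon_j,\qquad \sum_j\alpha_{ij}^2=1 .
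$$

The weights $\alpha_{ij}$ are nonrandom. The $\epsilon_j$ are independent, with mean zero and variance one. The vector $(e_i)$ is independent of the design $\{(X_i,Z_i)\}$. Only the joint law of these two objects matters, so we may take the whole sequence $(\epsilon_j)$ to be independent of the design. The variables, the weights and the functions $\sigma_i$ may depend on $n$. Put

$$
X_i^*=\sigma_i(X_i,Z_i)X_i,\qquad \beta_{ik}=E(e_ie_k)=\sum_j\alpha_{ij}\alpha_{kj}.
$$

Then $\beta_{ii}=1$ and $|\beta_{ik}|\le1$.

### 2.2 Estimation

Fix a point $z$, an order $p\ge0$, a kernel $K$ and a bandwidth $h=h_n$. Write

$$
v_i=(Z_i-z)/h,\qquad \pi(v)=(1,v,\dots,v^p/p!)',\qquad D_i=\pi(v_i)\otimes X_i .
$$

The target is $\gamma_0(z)=(\theta(z)',h\theta^{(1)}(z)',\dots,h^p\theta^{(p)}(z)')'$. Its estimator $\widehat\gamma(z)$ minimizes $\sum_iK(v_i)(Y_i-D_i'\gamma)^2$. Define

$$
A_1=\frac1{nh}\sum_iK(v_i)\{\pi(v_i)\otimes X_i^*\}e_i,\qquad A_3=\frac1{nh}\sum_iK(v_i)D_iD_i',
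$$

$$
A_2=\frac1{nh}\sum_iK(v_i)D_i\{X_i'\theta(Z_i)-D_i'\gamma_0(z)\}.
$$

When $A_3$ is invertible, the normal equations give

$$
\widehat\gamma(z)-\gamma_0(z)-\mathcal B_n=A_3^{-1}A_1,\qquad \mathcal B_n:=A_3^{-1}A_2. \tag{1}
$$

This event will have probability tending to one. Elsewhere, $\widehat\gamma(z)$ and $\mathcal B_n$ may be defined arbitrarily.

## 3 Main results

Throughout, $|\cdot|$ is the Euclidean norm and $C$ is a constant that does not depend on $n$ or on the indices. Put $s_n=(nh)^{-1}$ and $t_n=|n^{-2}\sum_{i\ne k}\beta_{ik}|$. We begin with the kernel, the coefficients and the bandwidth.

**(K)** $K$ is a square integrable probability density supported on $[-1,1]$.

**(R)** Near $z$, $\theta$ has $p$ derivatives and $\theta^{(p)}$ is Lipschitz of degree $q\in(0,1]$.

**(H)** $h\to0$, $nh\to\infty$ and $t_n/s_n\to c\in[0,\infty]$.

As in BM, let $c_n=nh$ if $c<\infty$, and $c_n=1/t_n$ if $c=\infty$.

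For a list $I$ of at most four distinct indices, suppose that $Z_I=(Z_i)_{i\in I}$ has a density $f_I$. For random matrices $U,W$ and disjoint lists $I,J$, write

$$
\langle U\rangle_I(x)=E(U\mid Z_I=x)f_I(x),
$$

$$
\Delta_{I;J}(U,W)(x,y)=\langle U\otimes W\rangle_{IJ}(x,y)-\langle U\rangle_I(x)\otimes\langle W\rangle_J(y).
$$

BM's functions $m_i$, $m_i^*$ and $m_{ik}^*$ are $\langle X_iX_i'\rangle_i$, $\langle X_i^*X_i^{*\prime}\rangle_i$ and $\langle X_i^*X_k^{*\prime}\rangle_{ik}$. The function $\Delta_{I;J}(1,1)=f_{IJ}-f_If_J$ is the kind of dependence measure used by Robinson (2011).

The following design conditions are required for large $n$, uniformly over arguments in $[z-h,z+h]$.

**(C1)** *Moments.* We have $\langle1+|X_i|^4\rangle_i\le C$. For all $i,k,l,m$, with $I$ listing the distinct ones,

$$
\langle\,|X_i^*||X_k^*||X_l^*||X_m^*|\,\rangle_I\le C.
$$

**(C2)** *Local limits.* The eigenvalues of $M_X(z)=n^{-1}\sum_im_i(z)$ are bounded away from zero, and $n^{-1}\sum_im_i(x)-M_X(z)\to0$. There are symmetric matrices $\Lambda_0,\Psi_0$ such that

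$$
n^{-1}\sum_im_i^*(x)\to\Lambda_0,\qquad n^{-2}\sum_{i\ne k}\beta_{ik}m_{ik}^*(x,y)=t_n\Psi_0+o(c_n^{-1}).
$$

The limit $\Lambda_0$ is required only when $c<\infty$.

**(C3)** *Weak dependence.*

$$
\begin{aligned}
&\text{(i)}&& n^{-2}\sum_{i\ne k}\Delta_{i;k}(X_iX_i',X_kX_k')\to0,\\
&\text{(ii)}&& n^{-2}\sum_{i\ne k}\Delta_{i;k}(X_i^*X_i^{*\prime},X_k^*X_k^{*\prime})\to0,\\
&\text{(iii)}&& c_n^2n^{-4}\sum_{i,k,l,m\ \mathrm{distinct}}\beta_{ik}\beta_{lm}\,\Delta_{ik;lm}(X_i^*X_k^{*\prime},X_l^*X_m^{*\prime})\to0.
\end{aligned}
$$

By Hölder's inequality, (C1) holds when the joint densities and the corresponding conditional fourth moments are locally bounded. The sums in (C3) are signed, so cancellation is allowed.

For the errors, define

$$
r_i=\sum_{k=1}^n|\beta_{ik}|,\qquad a_j=\sum_{i=1}^n|\alpha_{ij}|,\qquad \tau_n=\frac{c_n}{n^2}\sum_ir_i,\qquad \eta_n=\frac{c_n^{1/2}}{nh}\sup_ja_j .
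$$

**(E1)** The $\epsilon_j^2$ are uniformly integrable over $j$ and $n$.

**(E2)** $c_n^2\sum_ir_i^2=o(n^4h)$.

**(E3)** Either (a) $c_n^2\sum_ja_j^4=o(n^4)$, or (b) $\eta_n(1+\tau_n)\to0$. In (b), $\eta_n\to0$ suffices if the $X_i^*$ are uniformly bounded on $\{|v_i|\le1\}$.

Condition (E2) is automatic when $\tau_n$ is bounded, and in particular when all $\beta_{ik}\ge0$; see Sect. 4.

Finally, let $\mu=\int K\pi$ and

$$
\mathcal I=\Big(\int K\pi\pi'\Big)\otimes M_X(z),\qquad \Lambda=\Big(\int K^2\pi\pi'\Big)\otimes\Lambda_0,\qquad \Psi=\mu\mu'\otimes\Psi_0 .
$$

Set $\Sigma=\Lambda+c\Psi$ if $c<\infty$, and $\Sigma=\Psi$ if $c=\infty$. Consistency is obtained on the way to the main result.

**Theorem 1** *Under* (K), (R), (H), (C1), (C2) *and* (C3)(i), *if $t_n\to0$, then $\widehat\gamma(z)-\gamma_0(z)\to^p0$.*

**Theorem 2** *Under* (K), (R), (H), (C1)–(C3) *and* (E1)–(E3), *we have $|\mathcal B_n|\le Ch^{p+q}$ with probability tending to one, and*

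$$
c_n^{1/2}\,\mathcal I\,\{\widehat\gamma(z)-\gamma_0(z)-\mathcal B_n\}\to^dN(0,\Sigma). \tag{2}
$$

*If $\Sigma$ is nonsingular, then also*

$$
c_n^{1/2}(\mathcal I^{-1}\Sigma\mathcal I^{-1})^{-1/2}\{\widehat\gamma(z)-\gamma_0(z)-\mathcal B_n\}\to^dN(0,I). \tag{3}
$$

*Remark 1* Statement (3) is BM's conclusion, with two corrections.

First, with $\kappa_r=\int v^rK(v)\,dv$, block $(r,s)$ of $\mathcal I$ is $\kappa_{r+s}M_X(z)/(r!\,s!)$ for $0\le r,s\le p$. BM's display (6) has $(r+s)!$ in the denominator, which does not match the limit of $A_3$.

Second, under (C2) the matrix $\Psi$ has rank at most $L$. The standardization in (3) is therefore undefined when $c=\infty$ and $p\ge1$. Statement (2) covers that case too.

*Remark 2* In both papers $\Sigma$ is the covariance of the limit law of $c_n^{1/2}A_1$. The two matrices therefore agree whenever both sets of hypotheses hold.

## 4 Examples

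*Independent designs.* Let the $(X_i,Z_i)$ be independent with a fixed common law, and let $\sigma_i=\sigma$ be fixed. Suppose that $\langle1+|X_1|^4+|X_1^*|^4\rangle_1$ is bounded near $z$. Suppose also that $m_1$, $m_1^*$ and $\zeta=\langle X_1^*\rangle_1$ are continuous at $z$, with $m_1(z)$ positive definite. Then (C1) follows by factorization, and every term of (C3) vanishes. Under (H), condition (C2) holds with $\Psi_0=\zeta(z)\zeta(z)'$. The absolute value in $t_n$ is harmless here, because $\sum_{i\ne k}\beta_{ik}\ge-n$ and $c_n/n\to0$.

*Condition* (E2). Let $R=\sum_ir_i$. The Cauchy–Schwarz inequality gives

$$
r_i=\operatorname{cov}\Big(e_i,\sum_k\operatorname{sign}(\beta_{ik})e_k\Big)\le R^{1/2}.
$$

Hence $c_n^2\sum_ir_i^2/(n^4h)\le\tau_n^{3/2}c_n^{1/2}/(nh)$. Under (H), this tends to zero if $\tau_n$ is bounded. If all $\beta_{ik}\ge0$, then $\tau_n=c_n(t_n+1/n)$, which is bounded.

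*Spatial autoregressions and moving averages.* Suppose that $(\alpha_{ij})$ has uniformly bounded absolute row and column sums, as is commonly assumed for these models. Then $r_i\le\sum_j|\alpha_{ij}|a_j\le C$. Thus $c=0$, and (E2) and (E3)(b) hold.

*Long memory.* Let $\alpha_{ij}=\psi_{i-j}\ge0$ with $\sum_j\psi_j^2=1$, and assume (H). Then $\tau_n$ is bounded and $\sum_ja_j^2=R\ge n$. The sequence $a_j-a_{j-1}=\psi_{1-j}-\psi_{n+1-j}$ has $\ell^2$ norm at most 2. Telescoping, as in Ibragimov and Linnik (1971, Theorem 18.6.5), gives

$$
\sup_ja_j^2\le\sum_j|a_j-a_{j-1}|(a_j+a_{j-1})\le4R^{1/2}.
$$

So $c_n^2n^{-4}\sum_ja_j^4\le4\tau_n^2R^{-1/2}\to0$. Conditions (E2) and (E3)(a) hold with no further restriction on $h$.

*Neither* (E1) *nor* (C3)(iii) *can simply be omitted.* For (E1), let $e_i=\epsilon_i$ equal $\pm n$ with probability $1/(2n^2)$ each, and zero otherwise. All the errors then vanish with probability tending to one.

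For (C3)(iii), take $n=b^2$, $h=1/b$, $p=0$, $X_i=\sigma_i=1$ and $z=1/4$. Form $b$ blocks of $b$ observations, with one independent standard normal error shared within each block. Toss one fair coin. On heads, draw all the $Z_i$ independently and uniformly from $[0,1]$. On tails, let each block independently choose a half of $[0,1]$ at random, and draw its $Z_i$ independently and uniformly from that half. All the other design and error conditions hold, with $c=1$. Theorem 2 applies conditionally on the coin, with variances $\int K^2+1$ and $\int K^2+2$. The unconditional limit is a nonnormal mixture.

## 5 Proof of theorems

Put $\lambda=c_n^{1/2}/(nh)$. For large $n$ we have $c_n\le nh$, so

$$
\lambda^2nh\le1,\qquad \lambda^4nh\to0. \tag{4}
$$

For scalar $U,W$ and disjoint lists $I,J$, a change of variables gives

$$
\begin{aligned}
E\{\phi(v_I)U\}&=h^{|I|}\int\phi(v)\langle U\rangle_I(z+hv)\,dv,\\
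\operatorname{cov}\{\phi(v_I)U,\chi(v_J)W\}&=h^{|I|+|J|}\iint\phi(v)\chi(\tilde v)\Delta_{I;J}(U,W)(z+hv,z+h\tilde v)\,dv\,d\tilde v,
\end{aligned} \tag{5}
$$

whenever the expectations exist.

### 5.1 Proof of Theorem 1

*The matrix $A_3$.* By (5) and (C2), $EA_3=\mathcal I+o(1)$. Each entry of $nhA_3$ is a sum of $n$ terms. Their variances total $O(nh)$ by (K) and (C1). Their covariances total $o(n^2h^2)$ by (5) and (C3)(i). Hence

$$
A_3-\mathcal I\to^p0. \tag{6}
$$

The matrix $\int K\pi\pi'$ is positive definite, since a nonzero polynomial has finitely many zeros. By (C1) and (C2), $\mathcal I$ and $\mathcal I^{-1}$ are therefore bounded. So $A_3$ and $A_3^{-1}$ are bounded by a constant, with probability tending to one.

*The bias.* For $|v_i|\le1$, Taylor's theorem and (R) give

$$
|X_i'\theta(Z_i)-D_i'\gamma_0(z)|\le Ch^{p+q}|X_i|\le Ch^{p+q}|D_i|.
$$

Since $K\ge0$, it follows that $|A_2|\le Ch^{p+q}\operatorname{tr}A_3$. Thus

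$$
P(|\mathcal B_n|\le Ch^{p+q})\to1. \tag{7}
$$

*The vector $A_1$.* For square integrable $g:\mathbb R\to\mathbb R^L$ vanishing outside $[-1,1]$, put

$$
u_i=g(v_i)'X_i^*,\qquad S(g)=\lambda\sum_iu_ie_i .
$$

By independence, $ES(g)^2=\lambda^2\sum_{i,k}\beta_{ik}E(u_iu_k)$. By (5), this equals

$$
c_ns_n\int g(v)'\Big\{\frac1n\sum_im_i^*(z+hv)\Big\}g(v)\,dv
+c_n\iint g(v)'\Big\{\frac1{n^2}\sum_{i\ne k}\beta_{ik}m^*_{ik}(z+hv,z+h\tilde v)\Big\}g(\tilde v)\,dv\,d\tilde v.
$$

The pair $(c_ns_n,c_nt_n)$ tends to $(1,c)$ if $c<\infty$, and to $(0,1)$ otherwise. Conditions (C1) and (C2) give

$$
ES(g)^2\to V(g):=
\begin{cases}
\int g'\Lambda_0g+c\,(\int g)'\Psi_0(\int g),&c<\infty,\\[2pt]
(\int g)'\Psi_0(\int g),&c=\infty.
\end{cases} \tag{8}
$$

For $b\in\mathbb R^{L(p+1)}$, the choice $g_b(v)=K(v)\{\pi(v)\otimes I_L\}'b$ yields $S(g_b)=c_n^{1/2}b'A_1$ and $V(g_b)=b'\Sigma b$. Hence $A_1=O_p(c_n^{-1/2})$.

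So far we have not used $t_n\to0$. That condition gives $c_n\to\infty$, and Theorem 1 follows from (1), (6) and (7). □

### 5.2 Proof of Theorem 2

**Lemma 1** *Assume* (E1). *For each $n$, let $w=(w_j)$ be a random square summable sequence independent of $(\epsilon_j)$. If $Q=\sum_jw_j^2\to^pV$ for a constant $V\ge0$, and $\sup_j|w_j|\to^p0$, then $\sum_jw_j\epsilon_j\to^dN(0,V)$.*

*Proof* Taylor's formula gives $|Ee^{\mathrm ix\epsilon_j}-e^{-x^2/2}|\le x^2\omega(|x|)$, where

$$
\omega(x)=\sup_{n,j}E\{\epsilon_j^2\min(1,x|\epsilon_j|)\}+x^2/8 .
$$

The function $\omega$ is nondecreasing, and (E1) gives $\omega(x)\to0$ as $x\downarrow0$. For factors of modulus at most one, $|\prod_jx_j-\prod_jy_j|\le\sum_j|x_j-y_j|$. Apply this to the partial sums, conditionally on $w$, and pass to the limit:

$$
\Big|E\big(e^{\mathrm iy\sum_jw_j\epsilon_j}\mid w\big)-e^{-y^2Q/2}\Big|\le y^2Q\,\omega\big(|y|\sup_j|w_j|\big)\to^p0 .
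$$

By bounded convergence, $Ee^{\mathrm iy\sum_jw_j\epsilon_j}\to e^{-y^2V/2}$ for every real $y$. □

We now show that $S(g)\to^dN(0,V(g))$. By (8) and linearity,

$$
\limsup_n|Ee^{\mathrm iyS(g)}-Ee^{\mathrm iyS(\tilde g)}|\le|y|\,V(g-\tilde g)^{1/2}.
$$

Since $V$ is continuous on $L^2[-1,1]$, where bounded functions are dense, we may assume that $g$ is bounded. Then (5) and (C1) give

$$
E|u_iu_ku_lu_m|\le Ch^{\#\{i,k,l,m\}}, \tag{9}
$$

where the exponent is the number of distinct indices. Write

$$
S(g)=\sum_jw_j\epsilon_j,\qquad w_j=\lambda\sum_i\alpha_{ij}u_i .
$$

We check the two hypotheses of Lemma 1.

*Step 1: the sum of squares.* We have

$$
Q=\sum_jw_j^2=\lambda^2\sum_iu_i^2+\lambda^2\sum_{i\ne k}\beta_{ik}u_iu_k=:Q_1+Q_2,
$$

and $EQ=ES(g)^2\to V(g)$. By (9), (5), (C3)(ii) and (4),

$$
\operatorname{var}Q_1\le\lambda^4\{Cnh+o(n^2h^2)\}\to0 .
$$

Next,

$$
\operatorname{var}Q_2=\lambda^4\sum_{i\ne k}\sum_{l\ne m}\beta_{ik}\beta_{lm}\operatorname{cov}(u_iu_k,u_lu_m).
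$$

Since $\lambda^4h^4=c_n^2n^{-4}$, the terms with four distinct indices sum to $o(1)$ by (5) and (C3)(iii). In every other term the two pairs share an index, in at least one of four possible positions. With $F_i=|u_i|\sum_{k\ne i}|\beta_{ik}u_k|$, the absolute values of these terms sum to at most

$$
4\lambda^4\sum_i\{EF_i^2+(EF_i)^2\}\le C\lambda^4\sum_i(h^2r_i+h^3r_i^2)\le C\lambda^4nh+\frac{Cc_n^2}{n^4h}\sum_ir_i^2 .
$$

The first inequality uses $(EF_i)^2\le EF_i^2$, (9) and $|\beta_{ik}|\le1$. The second uses $2h^2r_i\le h+h^3r_i^2$. The right side tends to zero by (4) and (E2). Chebyshev's inequality now gives $Q\to^pV(g)$.

*Step 2: the largest weight.* Suppose that (E3)(a) holds. We use the fourth-moment form of Rosenthal's (1970) bound, which follows directly from (9). Fix $j$ and put $x_d=h\sum_i|\alpha_{ij}|^d$. For $1\le d\le4$, Hölder's inequality gives

$$
x_d\le x_1^{(4-d)/3}x_4^{(d-1)/3}\le\max(x_1,x_4^{1/4})^d .
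$$

Expand $w_j^4$ and group equal indices. By (9), a pattern with group sizes $d_1+\dots+d_s=4$ contributes at most $C\lambda^4x_{d_1}\cdots x_{d_s}\le C\lambda^4(x_1^4+x_4)$ to $Ew_j^4$. Summing over $j$ and using $\sum_j\alpha_{ij}^4\le1$, we obtain

$$
E\sup_jw_j^4\le\sum_jEw_j^4\le Cc_n^2n^{-4}\sum_ja_j^4+C\lambda^4nh\to0 .
$$

Suppose instead that (E3)(b) holds. Let $\bar u_i=u_i1\{|u_i|>\eta_n^{-1/2}\}$ and $\bar w_j=\lambda\sum_i\alpha_{ij}\bar u_i$. Then $|w_j|\le\eta_n^{1/2}+|\bar w_j|$. Since $|\bar u_i|\le\eta_n^{1/2}u_i^2$, (9) gives

$$
E\sum_j\bar w_j^2\le\eta_n\lambda^2\sum_{i,k}|\beta_{ik}|E(u_i^2u_k^2)\le C\eta_n(1+\tau_n)\to0 .
$$

In the bounded case of (E3)(b), all the $\bar u_i$ vanish for large $n$. Thus $\sup_j|w_j|\to^p0$ under (E3).

*Step 3: conclusion.* Lemma 1 gives $S(g)\to^dN(0,V(g))$. Taking $g=g_b$ for every $b$ shows that $c_n^{1/2}A_1\to^dN(0,\Sigma)$. By (6), $\mathcal IA_3^{-1}\to^pI$, so (1) yields (2). The bias bound is (7).

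If $\Sigma$ is nonsingular, the left side of (3) is $O_n\Sigma^{-1/2}$ times the left side of (2), where

$$
O_n=(\mathcal I^{-1}\Sigma\mathcal I^{-1})^{-1/2}\mathcal I^{-1}\Sigma^{1/2}.
$$

This matrix is nonrandom and orthogonal. Every subsequence of $(O_n)$ has a further subsequence converging to an orthogonal matrix, and orthogonal matrices preserve $N(0,I)$. This proves (3). □

*Remark 3* Using Lemma 1 in place of a martingale theorem loses no generality, in the following sense (compare Hu and Dong 2025, Remarks 2.2 and 2.3). Suppose that some conditions on the design and the weights give $\sum_jw_j\epsilon_j\to^dN(0,V)$ for both Gaussian and symmetric $\pm1$ innovations. The Gaussian case gives $Ee^{-y^2Q/2}\to e^{-y^2V/2}$ for all $y$, so $Q\to^pV$. Now fix $y>0$ with $y^2(V+1)\le1$. On $\{Q\le V+1\}$,

$$
0\le\prod_j\cos(yw_j)\le\exp\Big(-y^2Q/2-y^4\sum_jw_j^4/12\Big).
$$

The $\pm1$ case then forces $\sum_jw_j^4\to^p0$. Any such conditions therefore imply both hypotheses on $w$ in Lemma 1.
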